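\documentclass[11pt, a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{microtype}

\newcommand{\eqdef}{\triangleq}
\newcommand{\rr}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\par\noindent\emph{Proof.}}{\hfill$\square$\par\medskip}

\begin{document}

\title{A Short Proof of Finite Termination for the Parametric Active-Set
Algorithm for Strongly Monotone Linear-Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bemporad and
Tatarenko~(2026) on the parametric active-set algorithm gPAQ: in the absence of
ties, the algorithm finds the variational equilibrium of a strongly monotone
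linear-quadratic game with shared constraints, or detects infeasibility, in
finitely many steps. The original proof uses explicit update formulas to verify
that the homotopy advances after a constraint is added, dropped, or exchanged.
We replace the three verifications with one observation. The new active set is
valid on at least one side of the breakpoint, and uniqueness of the equilibrium
excludes the side already traversed. We also show that ties can occur only if
the initial right-hand side lies on one of finitely many hyperplanes.
\end{abstract}

\section{Introduction}
Generalized Nash equilibrium problems (GNEPs) describe agents who minimize
their own costs while competing for a common feasible set~\cite{FK07}. The
linear-quadratic case, with quadratic costs and shared affine constraints,
arises for example in game-theoretic model predictive control. Its variational
equilibria (v-GNEs) satisfy Karush--Kuhn--Tucker (KKT) conditions that look
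like those of a quadratic program (QP), except that the matrix in the place of
the Hessian need not be symmetric.

This resemblance has suggested several ways of reusing QP methods. The game can
be reformulated as a QP~\cite{BT26b}, or treated by a variant of the
Goldfarb--Idnani method, for which convergence is not guaranteed in
general~\cite{Bem26}. Bemporad and Tatarenko~\cite{BT26} instead adapted the
parametric method of Best~\cite{Bes96}, which also underlies
qpOASES~\cite{FKPBD14}. Their main result~\cite[Thm.~3.7]{BT26} states that the
resulting algorithm, gPAQ, is correct and finite under strong monotonicity and
nondegeneracy. The proof, which they model on~\cite{Bes96}, uses four
propositions and five lemmas. Most of the effort goes into showing that the
homotopy parameter can increase after a pivot. For each kind of pivot, the new
multiplier or slack is expressed through the old solution, and its sign is read
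from the formula.

A related line of work concerns parametric linear complementarity problems, to
which the homotopy reduces when the primal variables are eliminated. These are
classically solved by principal pivoting, with an analysis based on the sign
properties of the transformed tableaux; see~\cite[Ch.~5]{Mur88}
and~\cite{CPS92}. The closest to our viewpoint is the work of Columbano,
Fukuda, and Jones~\cite[Sec.~3]{CFJ08}. They start from the theorem that the
complementary cones of a sufficient matrix have disjoint interiors, and then
determine adjacent cones from tableau entries. The principle that a
piecewise-linear path cannot fold back when solutions are unique is also
classical, in particular in the analysis of resistive
networks~\cite{Kat65,FK72}.

In this paper, we show that this principle makes the sign calculations
unnecessary, even when the entering constraint is linearly dependent on the
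active ones. After any pivot, all but one of the active multipliers and
inactive slacks are positive, and the remaining one is zero. If it did not
increase, the new active set would also be valid just \emph{before} the
breakpoint, where the old active set is the only valid one. This argument takes
the place of Lemmas~3.2, 3.3, and~3.5 of~\cite{BT26} and of the slack formula
in the proof of their Lemma~3.4. It needs no tableau, no theory of matrix
classes, and no existence theorem for equilibria. The remaining ingredients
(nonsingularity of the KKT system, the multiplier exchange, the infeasibility
certificate, and the count of active sets) are those of~\cite{Bes96,BT26}, and
we prove them again so that no external result is needed.

Section~\ref{sec:formulation} derives the required uniqueness properties from a
single inequality. Section~\ref{sec:path} recalls the algorithm, proves the
theorem, and shows as a supplement that ties are exceptional.
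Section~\ref{sec:conclusion} contains closing remarks.

\subsection{Notation}
A prime denotes transposition, and inequalities between vectors hold entrywise.
The rows of $A\in\rr^{m\times n}$ are $a_1',\ldots,a_m'$. A subscript
$J\subseteq\{1,\ldots,m\}$ selects rows or entries, and $\bar J$ is the
complement of $J$. We call $J$ a \emph{basis} if the rows of $A_J$ are linearly
independent; in particular, $\varnothing$ is a basis. A property holds
\emph{just after} $\tau$ if it holds on $(\tau,\tau+\epsilon)$ for some
$\epsilon>0$, and \emph{just before} $\tau$ is defined symmetrically.

\section{Problem formulation and preliminaries}
\label{sec:formulation}
There are $N$ players, and player $i$ chooses the block $x_i$ of $x\in\rr^n$ so
as to solve
\begin{equation}
 \min_{x_i}\ \frac12x_i'C_{ii}x_i+x_i'\sum_{j\ne i}C_{ij}x_j+c_i'x_i
 \quad\textrm{s.t.}\quad Ax\le b
\label{eq:game}
\end{equation}
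with $C_{ii}$ symmetric and $b\in\rr^m$. Let $C$ and $c$ collect the blocks
$C_{ij}$ and $c_i$. As in~\cite{BT26}, $x^\star$ is a v-GNE with common
multiplier $\lambda^\star$ when
\begin{equation}
 Cx^\star+c+A'\lambda^\star=0,\quad Ax^\star\le b,\quad\lambda^\star\ge0,\quad
 (b-Ax^\star)'\lambda^\star=0.
\label{eq:kkt}
\end{equation}

\begin{assumption}[Strong monotonicity]\label{ass:strong}
For some $\mu>0$, we have $x'Cx\ge\mu\|x\|^2$ for all $x\in\rr^n$.
\end{assumption}

\subsection{Parametric homotopy}
Fix $d\in\rr^m$ with $d>0$. The game GNEP$(t)$ is obtained
from~\eqref{eq:game} by replacing $c$ with $tc$ and $b$ with
$b(t)\eqdef(1-t)d+tb$. Its stationarity condition and its slack vector $s$ are
given by
\begin{equation}
 Cx+A'\lambda=-tc,\qquad Ax+s=b(t).
\label{eq:linear}
\end{equation}
A solution $(x,\lambda,s)$ of~\eqref{eq:linear} is a \emph{KKT triple at $t$}
if $\lambda\ge0$, $s\ge0$, and $s'\lambda=0$. For $t=1$ these are the
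conditions~\eqref{eq:kkt}.

Every solution $(\Delta x,\Delta\lambda,\Delta s)$ of the homogeneous version
of~\eqref{eq:linear} satisfies, under Assumption~\ref{ass:strong},
\begin{equation}
 \Delta s'\Delta\lambda=-\Delta x'A'\Delta\lambda=\Delta x'C\Delta x
 \ge\mu\|\Delta x\|^2.
\label{eq:monotone}
\end{equation}

\subsection{Affine solution for a fixed active set}
Choosing a basis $J$ as the active set means adding to~\eqref{eq:linear} the
$m$ equations
\begin{equation}
 s_J=0,\qquad\lambda_{\bar J}=0.
\label{eq:active}
\end{equation}

\begin{proposition}\label{prop:branch}
Under Assumption~\ref{ass:strong}, for every basis $J$ and every $t\in\rr$, the
system \eqref{eq:linear},~\eqref{eq:active} has exactly one solution, and this
solution is affine in $t$.
\end{proposition}
\begin{proof}
The system is square, with a constant matrix and a right-hand side affine in
$t$. An element of its kernel has $\Delta s'\Delta\lambda=0$
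by~\eqref{eq:active}, hence $\Delta x=0$ by~\eqref{eq:monotone}. Then
$\Delta s=0$ and $A_J'\Delta\lambda_J=0$, so $\Delta\lambda=0$.
\end{proof}

We call this solution $(x^J(t),\lambda^J(t),s^J(t))$ the \emph{branch} of $J$,
and set
\[
 v^J(t)\eqdef\lambda^J(t)+s^J(t).
\]
Thus $v^J_i$ is the multiplier of constraint $i$ if $i\in J$, and its slack
otherwise. The branch is a KKT triple at $t$ exactly when $v^J(t)\ge0$.

\begin{proposition}\label{prop:unique}
Under Assumption~\ref{ass:strong}, the following hold for every $t$.

\noindent($i$) All KKT triples at $t$ have the same $x$ and the same $s$.

\noindent($ii$) If $J$ and $L$ are bases with $v^J(t)>0$ and $v^L(t)\ge0$, then
$L=J$.
\end{proposition}
\begin{proof}
($i$) The difference of two KKT triples $(x,\lambda,s)$ and
$(\tilde x,\tilde\lambda,\tilde s)$ has
$\Delta s'\Delta\lambda=-s'\tilde\lambda-\tilde s'\lambda\le0$.
By~\eqref{eq:monotone}, $\Delta x=0$, and so $\Delta s=0$.

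($ii$) By ($i$), the two branches have the same $x$ and $s$ at $t$. The common
slack is zero on $L$ and positive outside $J$, so $L\subseteq J$. The
difference of the multipliers is therefore supported on $J$ and satisfies
$A_J'\Delta\lambda_J=0$, so it vanishes. The common multiplier is positive on
$J$ and zero outside $L$, so $J\subseteq L$.
\end{proof}

Part ($ii$) is the form taken here by the disjointness of complementary cones
mentioned in the introduction (cf.~\cite[Prop.~3.4]{CFJ08}).

\section{Active-set path-following}
\label{sec:path}
We recall the algorithm of~\cite[Sec.~3]{BT26} in the above notation. It starts
from $J_0=\varnothing$ and $t_0=0$. At step $j$, given a basis $J=J_j$ and
$t_j<1$, it computes the breakpoint
\begin{equation}
 t_{j+1}\eqdef\min\bigl\{t>t_j:\ v^J_i(t)=0\text{ for some entry $v^J_i$ of
 negative slope}\bigr\}
\label{eq:breakpoint}
\end{equation}
with $\min\varnothing=+\infty$. Restricting~\eqref{eq:breakpoint} to $i\notin J$
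and to $i\in J$ gives, respectively, the values $\widehat t_{j+1}$ and
$\widetilde t_{j+1}$ of~\cite[Eq.~(8)]{BT26}. Write $\tau=t_{j+1}$ and, if
$\tau<1$, let $h$ be an index attaining the minimum.

\paragraph*{Case 0: $\tau\ge1$.} Stop and return $x^J(1)$ and $\lambda^J(1)$.

\paragraph*{Case 1: $\tau<1$ and $h\notin J$.} If $J\cup\{h\}$ is a basis,
\emph{add} $h$, that is, set $J_{j+1}=J\cup\{h\}$. Otherwise,
$a_h=\sum_{i\in J}\xi_ia_i$ for a unique $\xi$. We record this dependence in
the vector $y\in\rr^m$ given by
\begin{equation}
 y_h=1,\quad y_J=-\xi,\quad y_i=0\ \text{ for all other $i$},
 \qquad\text{so that}\quad A'y=0.
\label{eq:y}
\end{equation}
If $\xi\le0$, stop and report infeasibility. If not, let $k$ attain
\begin{equation}
 \theta\eqdef\min_{i\in J:\ \xi_i>0}\frac{\lambda^J_i(\tau)}{\xi_i}
\label{eq:ratio}
\end{equation}
and \emph{exchange} $k$ for $h$, that is, set
$J_{j+1}=(J\setminus\{k\})\cup\{h\}$.

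\paragraph*{Case 2: $\tau<1$ and $h\in J$.} \emph{Drop} $h$, that is, set
$J_{j+1}=J\setminus\{h\}$.

\medskip
Each of the three pivots produces a basis; for an exchange, this is because
$\xi_k\ne0$. The algorithm is therefore well defined. We say that a step with
$\tau<1$ has a \emph{tie} if $h$ is not unique, or if it is an exchange and $k$
is not unique. The next lemma shows that the path advances after every pivot
without a tie.

\begin{lemma}\label{lem:advance}
Under Assumption~\ref{ass:strong}, suppose that a step without a tie pivots
from $J$ to $L$ at the breakpoint $\tau$. If $v^J>0$ just before $\tau$, then
$v^L>0$ just after $\tau$.
\end{lemma}
\begin{proof}
Let $(x,\lambda,s)$ be the branch of $J$ evaluated at $\tau$. We have
$v^J(\tau)\ge0$, and any entry of $v^J$ that vanishes at $\tau$ has negative
slope and so attains the minimum in~\eqref{eq:breakpoint}. Hence entry $h$ is
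the only zero of $v^J(\tau)$, and $\lambda_h=s_h=0$.

We claim that $v^L(\tau)$ is also nonnegative with exactly one zero. If $h$ is
added or dropped, then $(x,\lambda,s)$ satisfies~\eqref{eq:active} for $L$, so
$v^L(\tau)=v^J(\tau)$ by Proposition~\ref{prop:branch}. In an exchange,
$(x,\lambda+\theta y,s)$ satisfies~\eqref{eq:linear} because $A'y=0$, and it
satisfies~\eqref{eq:active} for $L$ because $s_h=0$ and
$\lambda_k-\theta\xi_k=0$. Thus
\begin{equation}
 v^L(\tau)=v^J(\tau)+\theta y.
\label{eq:exchange}
\end{equation}
Here entry $k$ is zero, entry $h$ is $\theta=\lambda_k/\xi_k>0$, the entries
$\lambda_i-\theta\xi_i$ with $i\in J\setminus\{k\}$ are positive since $k$ is
the only minimizer in~\eqref{eq:ratio}, and the others are unchanged. This
proves the claim.

Now consider the one entry of $v^L$ that vanishes at $\tau$; all the others are
positive near $\tau$. If its slope were negative or zero, then just before
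$\tau$ we would have both $v^L\ge0$ and $v^J>0$, and
Proposition~\ref{prop:unique}($ii$) would give $L=J$, which is false. So its
slope is positive, and $v^L>0$ just after $\tau$.
\end{proof}

\subsection{Main result}
The hypotheses of~\cite[Thm.~3.7]{BT26} are Assumption~\ref{ass:strong} and
three conditions at every breakpoint: ($a$) each of $\widehat t_{j+1}$ and
$\widetilde t_{j+1}$, if finite, is attained by a single index; ($b$) they
differ if both are finite; ($c$) in an exchange, $k$ is unique. Conditions
($a$) and ($b$) make $h$ unique, so together with ($c$) they exclude ties. The
following statement therefore contains that theorem.

\begin{theorem}[Bemporad and Tatarenko]\label{thm:main}
Under Assumption~\ref{ass:strong}, suppose that no tie occurs for the chosen
$d>0$. Then the algorithm stops after $K$ steps, where
\[
 K\le K_{\max}\eqdef\sum_{r=0}^{\min\{m,n\}}\binom mr.
\]
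If $t_K\ge1$, it returns the unique v-GNE of~\eqref{eq:game} and an associated
common multiplier. If $t_K<1$, it reports infeasibility, and $Ax\le b$ indeed
has no solution.
\end{theorem}
\begin{proof}
We first show that at every step
\begin{equation}
 v^{J_j}(t)>0\qquad\text{for all }t\in(t_j,t_{j+1}).
\label{eq:invariant}
\end{equation}
The interval is nonempty and $v^{J_j}$ is affine, so by~\eqref{eq:breakpoint}
it is enough to have $v^{J_j}>0$ just after $t_j$. For $j=0$ this follows from
$v^\varnothing(0)=d>0$, and for $j\ge1$ it follows by induction from
Lemma~\ref{lem:advance}.

When the algorithm leaves $J_j$, the entry $v^{J_j}_h$ is negative for all
$t>t_{j+1}$, so by~\eqref{eq:invariant} the basis $J_j$ is never used again. A
basis has at most $\min\{m,n\}$ elements, hence there are at most $K_{\max}$
steps.

Let $J=J_{K-1}$ be the last basis. If $t_K\ge1$, then $1\in(t_{K-1},t_K]$,
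and~\eqref{eq:invariant} gives $v^J(1)\ge0$. The returned pair thus
satisfies~\eqref{eq:kkt}, and the v-GNE is unique by
Proposition~\ref{prop:unique}($i$). If $t_K<1$, the algorithm has stopped in
Case~1 with $y\ge0$. From $A'y=0$ and $s^J_J=0$ we obtain
\[
 y'b=y'\bigl(Ax^J(1)+s^J(1)\bigr)=s^J_h(1)=v^J_h(1)<0
\]
because $v^J_h$ has negative slope and vanishes at $t_K<1$. Any $x$ with
$Ax\le b$ would instead give $y'b\ge y'Ax=0$.
\end{proof}

The proof uses only three features of the homotopy: the right-hand side
of~\eqref{eq:linear} is affine in $t$, it equals $(-c,b)$ at $t=1$, and the
initial basis has $v^{J_0}(0)>0$. It therefore also covers the warm-started
homotopy of~\cite[Sec.~4]{BT26}.

\subsection{Dealing with ties}
In~\cite[Sec.~3.3]{BT26}, ties are handled heuristically, by perturbing $d$ and
restarting. A standard general-position argument, which is not needed for
Theorem~\ref{thm:main}, shows that almost every $d$ avoids them.

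\begin{proposition}\label{prop:generic}
Under Assumption~\ref{ass:strong}, there is a finite union of hyperplanes in
$\rr^m$, depending only on $C,c,A,b$, such that no tie occurs for any $d>0$
outside it.
\end{proposition}
\begin{proof}
Fix a basis $J$ and let $d$ range over $\rr^m$. The right-hand side
of~\eqref{eq:linear} is $(1-t)(0,d)+t(-c,b)$, so $v^J(t)=(1-t)Bd+tu$, where
$B\in\rr^{m\times m}$ and $u\in\rr^m$ do not depend on $d$ or $t$. The matrix
$B$ is nonsingular: if $Bd=0$, then the branch at $t=0$ has $\lambda=s=0$,
whence $Cx=0$, $x=0$, and $d=Ax+s=0$.

Let $I$ be a pair of distinct indices. If $v^J_I(t)=0$ for some $t<1$, then
$B_Id$ is a multiple of $u_I$. Since $B_I$ maps onto $\rr^2$, this confines $d$
to a hyperplane. Remove one such hyperplane for each $J$ and $I$. For the
remaining $d$, no vector $v^J(t)$ with $t<1$ has two zeros. However, a tie
in~\eqref{eq:breakpoint} gives two zeros of $v^J(\tau)$. Likewise, a tie
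in~\eqref{eq:ratio} gives two zeros of $v^L(\tau)$ by~\eqref{eq:exchange}, whose
derivation holds for any choice of the minimizer $k$.
\end{proof}

In particular, if $d$ is drawn from a density on the positive orthant, then in
exact arithmetic the conclusions of Theorem~\ref{thm:main} hold with
probability one, even if the target game is degenerate.

\section{Conclusion}
\label{sec:conclusion}
We have proved the correctness and finite termination of gPAQ, with the step
bound of~\cite{BT26}, without computing how any slope changes across a pivot.
The matrix $C$ enters the argument only through the
inequality~\eqref{eq:monotone}, which does not see its skew-symmetric part.
This explains why Best's method passes unchanged from strictly convex QPs to
strongly monotone games.

\end{document}
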